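# A Short Proof of the Differential Privacy Guarantee of R²DP

Claude

*Autonomous unpublished manuscript*

## Abstract

The R²DP mechanism of Mohammady et al. answers a query of sensitivity $\Delta q$ with Laplace noise whose scale $b$ is itself random. Their main theorem gives its privacy guarantee as $\epsilon=\ln[\mathbb E(1/b)/M'_{1/b}(-\Delta q)]$, where $M_{1/b}$ is the moment generating function of $1/b$. The existing proof derives the density of the mixture, establishes log-convexity with Hölder's inequality, and maximizes a density ratio by differentiation. We show that none of these steps is needed. Adding one sign comparison to the textbook analysis of the Laplace mechanism gives an inequality at each fixed scale, and the average of that inequality is the theorem. The proof covers every distribution of the scale and gives the same constant, which is optimal.

## 1 Introduction

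Differential privacy [1] limits what a released statistic reveals about any one individual, most often by adding Laplace noise. Since that noise has a single parameter, fixing the privacy budget leaves no freedom to adapt it to an application.

Mohammady et al. [2] recover this freedom by drawing the scale from a second distribution, which is tuned to a utility metric. Their framework, R²DP, rests on one formula that converts this distribution into a privacy guarantee [2, Theorem 4.1]. The formula is the constraint under which they optimize utility.

However, the formula does not follow by applying the usual Laplace guarantee to each sampled scale. Unless the scale is constant, some draws are too small to meet the claimed budget. The proof in [2] therefore mixes first, and then studies the shape of the resulting density.

### 1.1 Comparing First, Averaging Last

We reverse this order. Fix a budget $\epsilon$, two adjacent datasets and an event. Scales above $\Delta q/\epsilon$ satisfy the privacy inequality with a surplus, while smaller scales may leave a deficit. In both cases, the signed margin is at least

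$$C\cdot\frac1b\left(e^{\epsilon-\Delta q/b}-1\right),$$

with **the same constant $C$ for every $b$**. The formula of [2] says exactly that this expression has mean zero.

### 1.2 Contributions

1. We prove Theorem 4.1 of [2] at full strength from the triangle inequality, the monotonicity of the exponential function and one averaging step. No auxiliary lemma is used.
2. We compare this proof with the original and with shorter routes that can be assembled from classical inequalities.
3. For completeness, we verify that the constant cannot be lowered.

Sections 2 and 3 fix the notation. Section 4 states the results and compares the proofs, Section 5 credits earlier work, and Section 6 concludes. Appendix A works through an example, and Appendix B contains the complete proofs.

## 2 Preliminaries

### 2.1 Differential Privacy

A mechanism $\mathcal M$ with real outputs is *$\epsilon$-differentially private* if, for all adjacent datasets $d,d'$ and all Borel sets $S\subseteq\mathbb R$,

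$$\mathbb P(\mathcal M(d)\in S)\le e^{\epsilon}\,\mathbb P(\mathcal M(d')\in S).$$

**Definition 2.1.** A real-valued query $q$ has *sensitivity* $\Delta q=\sup|q(d)-q(d')|$, where the supremum is over adjacent pairs.

We write $\Delta$ for $\Delta q$ and assume $0<\Delta<\infty$. If $\Delta=0$, adjacent datasets have the same answer and there is nothing to prove.

### 2.2 Laplace Mechanism

The Laplace mechanism [1] with scale $b=1/u>0$ releases $q(d)+Lap(b)$. Its output lies in $S$ with probability

$$P_u(d,S)=\int_S\frac u2\,e^{-u|x-q(d)|}\,dx.\tag{1}$$

## 3 The R²DP Mechanism

**Definition 3.1 (R²DP mechanism [2]).** Let $b$ be a random variable in $(0,\infty)$ whose distribution does not depend on the dataset, and put $U=1/b$. The mechanism $\mathcal M_q(d,b)$ draws $b$ and releases only $q(d)+Lap(b)$. That is,

$$\mathbb P(\mathcal M_q(d,b)\in S)=\mathbb E\,[P_U(d,S)].\tag{2}$$

The distribution of $b$ is arbitrary and need not have a density.

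The moment generating function $M_{1/b}(t)=\mathbb E[e^{tU}]$ is finite for $t\le0$. Since $0<Ue^{tU}\le 2/\Delta$ for $t\le-\Delta/2$, dominated convergence gives

$$M'_{1/b}(-\Delta)=\mathbb E[Ue^{-U\Delta}]\in(0,\infty).$$

This identity serves only to translate the notation of [2].

## 4 Privacy Analysis

### 4.1 The Privacy Guarantee

The following is the main theorem of [2] (see Appendix B for the new proof).

**Theorem 4.1 (Mohammady et al.).** *For every distribution of $b$, the mechanism $\mathcal M_q(d,b)$ satisfies $\epsilon$-differential privacy with*

$$\epsilon=\ln\frac{\mathbb E(1/b)}{M'_{1/b}(-\Delta q)}=\ln\frac{\mathbb E[U]}{\mathbb E[Ue^{-U\Delta}]}.\tag{3}$$

If $\mathbb E[U]=\infty$, then $\epsilon=\infty$ and the statement is vacuous. From now on we take $\mathbb E[U]<\infty$. Then $0<\epsilon<\infty$, because $0<e^{-U\Delta}<1$.

### 4.2 Tightness

The optimization problems of [2] treat (3) as the exact privacy loss. The next statement confirms this. It is not used in proving Theorem 4.1.

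**Proposition 4.2.** *If $\mathcal M_q(d,b)$ is $\epsilon'$-differentially private, then $\epsilon'$ is at least the value in (3).*

### 4.3 Comparison of the Proofs

The other routes known to us all begin by identifying the noise density as $h(|x|)/2$, where $h(r)=\mathbb E[Ue^{-Ur}]$. The triangle inequality and the monotonicity of $h$ then reduce the theorem to

$$h(r)\,h(\Delta)\le h(0)\,h(r+\Delta)\qquad(r\ge0).\tag{4}$$

Table 1 lists what each route needs besides the triangle inequality and integration.

**Table 1: Ingredients of the proofs of Theorem 4.1.**

| Route | Reduction to (4) | Further steps |
|---|---|---|
| Original proof [2] | Yes | Prove $h$ log-convex by Hölder's inequality, then differentiate the ratio $h(r)/h(r+\Delta)$ |
| Through convexity (cf. [6, 8]) | Yes | Prove $h$ log-convex, then compare increments of $\ln h$ |
| Through Chebyshev's inequality [10] | Yes | Reweight the law of $U$ by $U/\mathbb E[U]$, prove the covariance inequality, and apply it to $e^{-Ur}$ and $e^{-U\Delta}$ |
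| This paper | No | Observe that two real numbers have the same sign |

The third route is the shortest earlier one we know, although we have not seen it written out for this theorem. It is also the closest to ours, and the saving over it is smaller than the saving over [2]. Our proof dispenses with its mixture density, its change of measure and its inequality between products of expectations. The distribution of $b$ enters only through one mean being zero.

## 5 Related Work

**Randomized Scales.** The mechanism and Theorem 4.1 are due to Mohammady et al. [2], and the mechanism is studied again in [3]. Yang et al. [4, 5] apply this noise to private deep learning, using Rényi and moments accounting. The first step of our proof is the standard Laplace computation of Dwork et al. [1].

**Log-Convex Noise.** Finley et al. [6, Theorem 5.4] bound the log-probability ratio for symmetric densities that are decreasing and log-convex on the positive half-line. This class is larger than the class of Laplace mixtures. Applying their result to R²DP still requires a proof of log-convexity.

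**Mixtures of Exponentials.** Inequality (4) is classical. For completely monotone functions it goes back to Kimberling [7], and Merkle [8, Lemma 4.5] derives it from log-convexity. It also follows from the decreasing failure rate of mixtures of exponential distributions, shown by Proschan [9].

**Single Crossing.** When one factor of a product changes sign once and the other is monotone, the product can be bounded by freezing the monotone factor at the crossing point. This device is old. It gives one of the standard proofs of Chebyshev's covariance inequality (see [10] for the inequality), and it is the simplest of the sign-change arguments developed by Karlin and Novikoff [11]. Our sign comparison is an instance of it.

**Summary.** Neither the theorem nor the single-crossing device is ours. Our contribution is to apply the device inside the fixed-scale Laplace computation, where the crossing point $u=\epsilon/\Delta$ is supplied by the privacy budget. To our knowledge, this proof of the theorem has not appeared before.

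## 6 Conclusion

The privacy guarantee of R²DP is the average of an elementary inequality for the ordinary Laplace mechanism. The proof also explains the formula: its $\epsilon$ is the budget at which the surplus from the large scales cancels the deficit from the small ones.

## Appendix

## A Demonstration of Theorem 4.1

**Example A.1 (Bernoulli distribution).** Let $U$ equal $1$ or $3$ with probability $1/2$ each, and let $\Delta=\ln\sqrt2$. Then (3) gives $e^\epsilon=\tfrac85\sqrt2$. The quantity $u(e^{\epsilon-u\Delta}-1)$ from Section 1.1 equals $+3/5$ at $u=1$ and $-3/5$ at $u=3$, so the surplus and the deficit cancel.

The example also gives two cautions, neither of which affects Theorem 4.1.

- The distribution of $b$ may be published, but its sampled value must stay hidden. Given $U=3$, the worst-case probability ratio is $e^{3\Delta}=2\sqrt2>e^\epsilon$.
- The separate Bernoulli formula in Appendix B of [2] would give the ratio $\mathbb E[e^{U\Delta}]=\tfrac32\sqrt2$ here. By Proposition 4.2 this is too small, so (3) should be used in its place.

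## B Proofs

**Proof of Theorem 4.1.** Fix adjacent datasets $d,d'$, a Borel set $S$ and a number $u>0$. For $x\in\mathbb R$, put $r=|x-q(d)|$. Then

$$e^{\epsilon}e^{-u|x-q(d')|}-e^{-ur}\;\ge\;\left(e^{\epsilon-u\Delta}-1\right)e^{-ur}\;\ge\;\left(e^{\epsilon-u\Delta}-1\right)e^{-\epsilon r/\Delta}.$$

The first inequality holds because $|x-q(d')|\le r+\Delta$. The second holds because $e^{\epsilon-u\Delta}-1$ and $e^{-ur}-e^{-\epsilon r/\Delta}$ are both nonnegative if $u\le\epsilon/\Delta$, and both nonpositive otherwise.

Multiply by $u/2$ and integrate over $x\in S$. By (1),

$$e^\epsilon P_u(d',S)-P_u(d,S)\;\ge\;C\left(e^{\epsilon}ue^{-u\Delta}-u\right),$$

where $C=\frac12\int_S e^{-\epsilon|x-q(d)|/\Delta}\,dx$ is finite and does not depend on $u$.

Now set $u=U$ and take expectations. The right side has mean zero by (3), so (2) gives

$$e^\epsilon\,\mathbb P(\mathcal M_q(d',b)\in S)\;\ge\;\mathbb P(\mathcal M_q(d,b)\in S).\qquad\blacksquare$$

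**Proof of Proposition 4.2.** Fix adjacent $d,d'$. Put $\delta=|q(d)-q(d')|$ and $S_\eta=[q(d)-\eta,\,q(d)+\eta]$. By hypothesis and (2),

$$\mathbb E\left[P_U(d,S_\eta)/\eta\right]\le e^{\epsilon'}\,\mathbb E\left[P_U(d',S_\eta)/\eta\right].$$

The integrand in (1) is continuous and at most $u/2$. Hence both quotients are at most $U$, and as $\eta\downarrow0$ they tend to $U$ and $Ue^{-U\delta}$, respectively. Dominated convergence gives $\mathbb E[U]\le e^{\epsilon'}\,\mathbb E[Ue^{-U\delta}]$. Taking adjacent pairs with $\delta\to\Delta$ and using dominated convergence again, we obtain $\epsilon'\ge\epsilon$. $\blacksquare$
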